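\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assmp}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Continuous-Time Mean-Variance Portfolio Selection\\ with Jumps, Cone Constraints and Bankruptcy Prohibition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-variance portfolio selection when wealth must stay nonnegative, portfolios must lie in a convex cone, and prices may jump. Li and Xu solved this problem in closed form for deterministic coefficients and no jumps. We assume bounded coefficients, a deterministic interest rate and a nondegenerate total covariance; the Brownian part may be degenerate or absent. First, allowing random coefficients, we bound the efficient frontier on both sides by the explicit frontiers of Poisson or Brownian one-stock markets. The bounds apply when the integrated squared Sharpe ratio lies between two positive constants and the jumps of the tangency portfolio lie in an interval $[a,b]$ with $b<1$, a Brownian component counting as a jump of size zero. Both bounds are attained, and the formula of Li and Xu arises when they coincide at $a=b=0$. Second, for arbitrage-free markets with deterministic coefficients and arbitrary square-integrable jumps, we determine the attainable targets and all efficient portfolios. Below the maximal mean, these come from a single feedback rule, which is characterized by an integro-differential HJB equation. Finally, we give a necessary and sufficient condition for the formula of Li and Xu to remain valid in such a market.
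\\[12pt]
\noindent\textit{Keywords:} mean-variance portfolio selection, bankruptcy prohibition, cone constraints, jumps, efficient frontier, HJB equation
\end{abstract}

\section{Introduction}

The dynamic version of Markowitz's problem \cite{Mar} was solved by Li and Ng \cite{LN} and Zhou and Li \cite{ZL}. Two kinds of constraints have since been studied. The first restricts the portfolio to a cone. Li, Zhou and Lim \cite{LZL} treated no-shorting, Hu and Zhou \cite{HZ} allowed random coefficients, Czichowsky and Schweizer \cite{CS} covered semimartingale prices, and Shi and Xu \cite{SX} solved the no-shorting problem for jump-diffusions through two coupled ordinary differential equations. In these works wealth may become negative, and the value function is piecewise quadratic. The second kind of constraint forbids bankruptcy. Bielecki, Jin, Pliska and Zhou \cite{BJPZ} solved this problem in complete markets, and Xia \cite{Xia} studied it by duality in incomplete markets.

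Less is known when both constraints are present. Heunis \cite{Heu} and Zhu and Heunis \cite{ZH} obtained duality and optimality relations for quadratic losses in It\^o markets. Dang and Forsyth \cite{DF} computed constrained strategies for jump-diffusions numerically. The closest work is that of Li and Xu \cite{LX}. For a nondegenerate diffusion with deterministic coefficients, they showed that every efficient portfolio is a multiple of one tangency portfolio and replicates a put option on a lognormal state price density.

Jumps obstruct this solution in several ways. Solvency now limits the positions themselves, so large means may be unattainable. The best mix of stocks may depend on wealth. Moreover, the Hamilton-Jacobi-Bellman (HJB) equation is nonlocal and degenerate, and it does not reduce to Riccati equations. We extend the theorem of Li and Xu to this setting as follows.
\begin{itemize}
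\item For random coefficients, Theorem \ref{thm:bounds} gives sharp closed-form bounds on the frontier, under bounds on the Sharpe ratio and on the jumps of the tangency portfolio. When the two sets of parameters coincide, it gives the efficient portfolio explicitly. The result of \cite{LX} is one such case.
\item For deterministic coefficients and no arbitrage, Theorems \ref{thm:hjb} and \ref{thm:main} solve the problem for arbitrary square-integrable jumps. They need no ellipticity of the Brownian part, no finite jump activity and no continuity in time.
\item For the same markets, Theorem \ref{thm:iff} shows that the formula of \cite{LX} survives exactly when the tangency portfolio, chosen among the directions compatible with solvency, has no jump exposure.
\end{itemize}

Some of our tools are borrowed. The projection and Lagrange arguments of Section 2 are standard, and the put-option payoff comes from \cite{BJPZ}. The moment comparison in Lemma \ref{lem:lower} is a multiplicative form of the martingale inequalities of Bentkus \cite{Ben} and Klein, Ma and Privault \cite{KMP}. El Karoui and Mrad \cite{EM} and Mania and Tevzadze \cite{MT} studied value functions through the dependence of optimal wealth on initial capital. We take the same viewpoint, but do not need this dependence to be smooth or invertible. Mollifying a value function to obtain smooth subsolutions is a device used by Krylov \cite{Kry}.

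Section 2 sets up the problem. Section 3 proves the closed-form bounds. Section 4 solves the HJB equation, and Section 5 derives the efficient portfolios from it. Sections 6 and 7 contain special models and examples, and Section 8 concludes.

\section{Problem Formulation and Preliminaries}

\subsection{Notation}

A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the norm of $L^2(\PP)$, and $\mathcal E$ the stochastic exponential. The letters $c$ and $C$ are positive constants that may change between lines. The letter $I$ denotes a compact interval in $(0,\infty)$. A function of $(t,x)$ has a property \emph{locally} if it has it uniformly on each $[0,T]\times I$. For processes, ``a.e.'' refers to $\mathrm dt\otimes\mathrm d\PP$.

\subsection{Problem Formulation}

The market consists of $m$ stocks and a bond with a bounded deterministic rate $r$. We multiply all amounts held at time $t$ by $\exp(\int_t^Tr)$. This changes neither the constraints nor the terminal wealth, so we may and do take $r=0$.

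On a filtered probability space satisfying the usual conditions, the excess returns are
\[
\mathrm dR(t)=B(t)\dd t+\sigma(t)\dd W(t)+\int z\,\big(N(\mathrm dt,\mathrm dz)-\nu_t(\mathrm dz)\dd t\big).
\]
Here $W$ is a Brownian motion of any finite dimension, and $N$ is the jump measure of $R$, with compensator $\nu_t(\mathrm dz)\dd t$. Portfolios are restricted to closed convex cones $K_t\subset\R^m$. The following assumption is in force throughout.

\begin{assmp}\label{as:1}
The data $B,\sigma,\nu,K$ are predictable. The processes $B$, $\sigma$ and $\int|z|^2\nu_t(\mathrm dz)$ are bounded, and for some $\delta>0$,
\[
\Sigma(t):=\sigma(t)\sigma(t)'+\int zz'\,\nu_t(\mathrm dz)\geq\delta\,\mathrm{Id}.
\]
\end{assmp}

\begin{defi}
A predictable process $\pi$ with $\E\int_s^T|\pi|^2\dd t<\infty$ is admissible from $(s,x)$ if $\pi(t)\in K_t$ a.e.\ and
\[
X(t)=x+\int_s^t\pi'\dd R\geq0,\qquad s\leq t\leq T.
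\]
The set of the resulting terminal wealths $X(T)$ is denoted by $\X(s,x)$.
\end{defi}

Given $x_0>0$ and $d\geq x_0$, the mean-variance problem is
\[
\V(d)=\inf\{\Var(\xi):\ \xi\in\X(0,x_0),\ \E\xi=d\}.
\]
A portfolio attaining the infimum is called \emph{efficient}. For $d=x_0$ it is $\pi=0$. We put $\widehat d=\sup\{\E\xi:\xi\in\X(0,x_0)\}$.

\begin{lemma}\label{lem:norm}
For any $x\in\R$ and square-integrable predictable $\pi$, the process $X=x+\int_s^\cdot\pi'\dd R$ satisfies
\[
c\,\E\sup_t X(t)^2\leq x^2+\E\int_s^T|\pi|^2\dd t\leq C\|X(T)\|^2 .
\]
Hence $X(T)$ determines $\pi$, and $\{(x,\xi):x\geq0,\ \xi\in\X(s,x)\}$ is a closed convex cone in $\R\times L^2$.
\end{lemma}

\begin{proof}
The left inequality follows from Doob's inequality. For $\kappa=2\sup|B|^2/\delta$, the drift of $e^{\kappa t}X^2$ is $e^{\kappa t}(\kappa X^2+2X\pi'B+\pi'\Sigma\pi)\geq\frac\delta2|\pi|^2$. This gives the right inequality. Both constraints are preserved by nonnegative linear combinations and by limits in these norms.
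\end{proof}

Let $\xi^{s,x}$ be the projection of the constant $1$ onto $\X(s,x)$, with portfolio $\pi^{s,x}$ and wealth process $X^{s,x}$. Set
\[
V(s,x)=\|\xi^{s,x}-1\|^2,\qquad \psi(s,x)=\E\xi^{s,x}.
\]
Then $V(s,x)\leq(x-1)^2$, and the projection property gives
\begin{equation}\label{eq:proj}
\|\xi-\xi^{s,x}\|^2\leq\|\xi-1\|^2-V(s,x),\qquad\xi\in\X(s,x).
\end{equation}

\begin{lemma}\label{lem:lagr}
Let $\Lambda(\mu,d)=\mu^2V(0,x_0/\mu)-(\mu-d)^2$ for $\mu>0$.
\begin{enumerate}
\item[(a)] We have $\V(d)\geq\Lambda(\mu,d)$. If $d>\widehat d$, then $\Lambda(\mu,d)\to\infty$ as $\mu\to\infty$.
\item[(b)] If $x_0<d<\widehat d$, there is $\mu>x_0$ with $\mu\psi(0,x_0/\mu)=d$. For any such $\mu$, the unique efficient portfolio is $\mu\pi^{0,x_0/\mu}$, and $\V(d)=\Lambda(\mu,d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The projection of $\mu$ onto $\X(0,x_0)$ is $P(\mu)=\mu\xi^{0,x_0/\mu}$. If $\xi\in\X(0,x_0)$ has mean $d$, then $\Var(\xi)=\|\xi-\mu\|^2-(\mu-d)^2\geq\Lambda(\mu,d)$, with equality exactly when $\xi=P(\mu)$. Expanding the squares gives $\Lambda(\mu,d)\geq2\mu(d-\widehat d)-d^2$.

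The function $\E P(\mu)$ is continuous and equals $x_0$ at $\mu=x_0$. For every $\xi\in\X(0,x_0)$, the inequality $\|P(\mu)-\mu\|\leq\|\xi-\mu\|$ gives $\E P(\mu)\geq\E\xi-\|\xi\|^2/(2\mu)$. So $\E P(\mu)$ takes every value in $(x_0,\widehat d)$ at some $\mu>x_0$.
\end{proof}

\section{Comparison with One-Stock Markets}

In this section the coefficients may be random. As in \cite{LX}, but using the total covariance, define the \emph{tangency portfolio}
\[
\bar\pi(t)=\argmin_{\pi\in K_t}\big\{\tfrac12\pi'\Sigma(t)\pi-\pi'B(t)\big\}.
\]
It is bounded and predictable, and it is characterized within $K_t$ by
\begin{equation}\label{eq:foc}
\pi'B\leq\pi'\Sigma\bar\pi\quad(\pi\in K_t),\qquad\bar\pi'B=\bar\pi'\Sigma\bar\pi=:\theta^2 .
\end{equation}
When $\bar\pi\neq0$, the number $\theta>0$ is the largest instantaneous Sharpe ratio in the cone. Put
\[
\Theta(t)=\int_0^t\theta^2\dd u,\qquad M(t)=\int_0^t\bar\pi'\dd R-\Theta(t),\qquad\phi=\mathcal E(-M).
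\]
The following measure on $\R$ splits the variance rate $\theta(t)^2$ of the martingale $M$ according to jump size:
\[
\rho_t(A)=|\sigma'\bar\pi|^2\,\mathbf 1_A(0)+\int(\bar\pi'z)^2\,\mathbf 1_A(\bar\pi'z)\,\nu_t(\mathrm dz).
\]

For a $C^2$ function $g$ write $Qg(x,h)=\int_0^1(1-\lambda)g_{xx}(x+\lambda h)\dd\lambda$, so that $h^2Qg(x,h)=g(x+h)-g(x)-hg_x(x)$. If $\mathrm dY=(\cdots)\dd t+p\dd M$, the second-order and jump terms in It\^o's formula for $g(Y)$ contribute the drift
\[
p^2\int Qg(Y,p\alpha)\,\rho_t(\mathrm d\alpha).
\]
If $g_{xx}$ is nonincreasing, so is $Qg(x,\cdot)$. Both of our bounds rest on this observation.

For $\alpha<1$, the \emph{reference market} with jump size $\alpha$ has one stock with return $s+L_\alpha(s)$. Here $L_0$ is a Brownian motion. For $\alpha\neq0$ we set $L_\alpha(s)=\alpha J(s/\alpha^2)-s/\alpha$, where $J$ is a unit Poisson process. The state price density $\Phi_\alpha=\mathcal E(-L_\alpha)$ is
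\[
\Phi_0(s)=e^{-L_0(s)-s/2},\qquad\Phi_\alpha(s)=e^{s/\alpha}(1-\alpha)^{J(s/\alpha^2)}\quad(\alpha\neq0).
\]
If $g$ is smooth on $[0,\infty)$ and bounded together with its derivatives, then $g(s,y)=\E g(y\Phi_\alpha(s))$ is smooth and satisfies Kolmogorov's equation
\begin{equation}\label{eq:kolm}
g_s=y^2\,Qg(y,-\alpha y),
\end{equation}
where $Q$ acts on the space variable. For $s>0$ define
\begin{align*}
U_\alpha(s,x)&=\sup_{y\geq0}\big\{1-\E[((1-y\Phi_\alpha(s))^+)^2]-2xy\big\},\\
F_\alpha(s,d)&=\sup_{\mu>0}\big\{\mu^2U_\alpha(s,x_0/\mu)-(\mu-d)^2\big\}\\
&=\sup_{\mu>0,\,\gamma\geq0}\big\{2\mu d-2\gamma x_0-\E[((\mu-\gamma\Phi_\alpha(s))^+)^2]\big\}-d^2 .
\end{align*}
Let $d_\alpha(s)=x_0/\operatorname{ess\,inf}\Phi_\alpha(s)$. This equals $x_0e^{s/|\alpha|}$ for $\alpha<0$ and $\infty$ for $0\leq\alpha<1$.

For $x_0<d<d_\alpha(s)$ there are $\mu,\gamma>0$ such that, with $\Phi=\Phi_\alpha(s)$,
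\begin{equation}\label{eq:sys}
\E(\mu-\gamma\Phi)^+=d,\qquad\E[\Phi(\mu-\gamma\Phi)^+]=x_0 .
\end{equation}
Indeed, the ratio $\E(1-y\Phi)^+/\E[\Phi(1-y\Phi)^+]$ is continuous on $[0,d_\alpha(s)/x_0)$, equals $1$ at $y=0$, and is at least $y$. Equations \eqref{eq:sys} are the first-order conditions of the concave maximization defining $F_\alpha$. Therefore
\[
F_\alpha(s,d)=\mu d-\gamma x_0-d^2=\Var\big((\mu-\gamma\Phi)^+\big).
\]

\begin{lemma}\label{lem:lower}
Let $b<1$ and $\overline\Theta>0$ be constants. If $\Theta(T)\leq\overline\Theta$ and $\rho_t$ is carried by $(-\infty,b]$ a.e., then $V(0,x)\geq U_b(\overline\Theta,x)$ for all $x>0$.
\end{lemma}

\begin{proof}
The process $\phi$ is positive. For an admissible pair, $\phi X$ has drift $\phi(\pi'B-\pi'\Sigma\bar\pi)\leq0$, so it is a nonnegative supermartingale. For $\xi,w\geq0$ we have $(\xi-1)^2+2w\xi\geq1-((1-w)^+)^2$. Hence
\[
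V(0,x)\geq1-\E[((1-y\phi(T))^+)^2]-2xy,\qquad y\geq0.
\]
Let $g(y)=\int((w-y)^+)^2\varrho(w)\dd w$, where $\varrho$ is a smooth probability density supported near $1$, and put $g(s,y)=\E g(y\Phi_b(s))$. Then $g_{yy}$ is nonincreasing in $y$, and $g(s,y)\geq g(y)$ by Jensen's inequality. With $Y=y\phi$, equation \eqref{eq:kolm} shows that the bounded process $g(\overline\Theta-\Theta(t),Y(t))$ has drift
\[
Y^2\int\big[Qg(Y,-\alpha Y)-Qg(Y,-bY)\big]\rho_t(\mathrm d\alpha)\leq0 .
\]
Thus $\E g(y\phi(T))\leq\E g(y\Phi_b(\overline\Theta))$. Letting $\varrho$ concentrate at $1$ finishes the proof.
\end{proof}

The opposite bound requires a solvent strategy. We take a feedback rule from the reference market and apply it to the tangency portfolio of the actual market.

\begin{lemma}\label{lem:upper}
Let $a<1$ and $\underline\Theta>0$ be constants. If $\Theta(T)\geq\underline\Theta$ and $\rho_t$ is carried by $[a,1]$ a.e., then $V(0,x)\leq U_a(\underline\Theta,x)$ for $0<x<1$.
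\end{lemma}

\begin{proof}
\emph{Step 1: a smooth reference problem.} Fix an integer $k\geq3$ and let $\ell(y)=c_k/(1+y^k)$ be a probability density on $[0,\infty)$. Define
\[
g(y)=2\int_y^\infty(w-y)\ell(w)\dd w,\qquad g(s,y)=\E g(y\Phi_a(s)).
\]
Put $f=-g_y/2$ and $\ell(s,y)=g_{yy}(s,y)/2=\E[\Phi_a(s)^2\ell(y\Phi_a(s))]$. Then
\begin{equation}\label{eq:elast}
\ell>0,\qquad 0\leq-y\ell_y\leq k\ell ,
\end{equation}
and $f(s,\cdot)$ decreases from $1$ to $0$. Let $y=y(s,x)$, $0<x\leq1$, be its inverse, and set
\[
v(s,x)=g(0)-g(s,y)-2xy,\qquad p(s,x)=y\int_0^1\ell\big(s,(1-\lambda a)y\big)\dd\lambda .
\]
The first expression is maximized over $y\geq0$ at $y(s,x)$. Moreover $v_x=-2y$, $v_s=-g_s$, and $v_{xx}=2/\ell(s,y)$ is nonincreasing in $x$. We also have $0\leq v\leq g(0)$ and $v(0,x)\geq(1-x)^2/c_k$.

Since $1-x=y\int_0^1\ell(s,(1-\lambda)y)\dd\lambda$ and $\ell(s,\cdot)$ is nonincreasing,
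\begin{equation}\label{eq:stay}
0\leq p\leq1-x,\qquad x+ap=f(s,(1-a)y)>0 .
\end{equation}
We claim that
\begin{equation}\label{eq:ref}
v_s=pv_x+p^2Qv(x,ap).
\end{equation}
For $a=0$ both sides equal $-y^2\ell$. For $a\neq0$, substitution of \eqref{eq:stay} turns the right side into
\[
-a^{-2}\big[g(s,(1-a)y)-g(s,y)+ayg_y(s,y)\big],
\]
which is $-g_s$ by \eqref{eq:kolm}.

By \eqref{eq:elast}, $\ell(s,(1-\lambda a)y)\leq C_k\ell(s,y)$ with $C_k=\max\{1,(1-a)^{-k}\}$. Hence $|p_x|\leq(1+k)C_k$. Also $p\leq C_ky\ell(s,y)\to0$ as $x\downarrow0$, because $\ell(s,\cdot)$ is monotone and integrable. Extended by zero outside $(0,1)$, the function $p$ is therefore Lipschitz in $x$, uniformly in $s$.

\emph{Step 2: the strategy.} Put $s_t=(\underline\Theta-\Theta(t))^+$ and solve the Lipschitz equation
\[
\mathrm dX(t)=\mathbf 1_{\{s_t>0\}}\,p(s_t,X(t-))\,\bar\pi(t)'\dd R(t),\qquad X(0)=x .
\]
By \eqref{eq:stay}, every jump from $(0,1)$ lands in $(0,1]$. The process stops on leaving $(0,1)$, so it stays in $[0,1]$. Since $p(s,x)/x$ is bounded, $X/x$ is a stochastic exponential whose relative jumps exceed $-1$. Thus $X$ and its left limits are positive, and the portfolio is admissible.

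By \eqref{eq:ref}, while $s_t>0$ the bounded process $v(s_t,X(t))$ has drift
\[
p^2\int\big[Qv(X,\alpha p)-Qv(X,ap)\big]\rho_t(\mathrm d\alpha)\leq0,
\]
and afterwards it is constant. As $s_T=0$, we obtain
\[
V(0,x)\leq c_k\E v(0,X(T))\leq c_kv(\underline\Theta,x).
\]
When $k\to\infty$, we have $c_k\to1$ and $g(y)\to((1-y)^+)^2$ uniformly on $[0,\infty)$. Hence $v(\underline\Theta,x)\to U_a(\underline\Theta,x)$.
\end{proof}

We arrive at our first main result.

\begin{thm}\label{thm:bounds}
Let Assumption \ref{as:1} hold, and let $a,b,\alpha<1$ and $\underline\Theta,\overline\Theta>0$ be constants.
\begin{enumerate}
\item[(i)] If $\Theta(T)\leq\overline\Theta$ and $\rho_t$ is carried by $(-\infty,b]$ a.e., then
\[
\V(d)\geq F_b(\overline\Theta,d),\qquad d>x_0 .
\]
\item[(ii)] If $\Theta(T)\geq\underline\Theta$ and $\rho_t$ is carried by $[a,1]$ a.e., then $\widehat d\geq d_a(\underline\Theta)$ and
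\[
\V(d)\leq F_a(\underline\Theta,d),\qquad x_0<d<d_a(\underline\Theta).
\]
\item[(iii)] Suppose that $\Theta(T)$ is a positive constant and $\rho_t$ is carried by $\{\alpha\}$ a.e. Let $x_0<d<d_\alpha(\Theta(T))$, and let $(\mu,\gamma)$ solve \eqref{eq:sys} with $s=\Theta(T)$. Put
\[
f(s,y)=\E[\Phi_\alpha(s)(\mu-y\Phi_\alpha(s))^+],\qquad s_t=\Theta(T)-\Theta(t),\qquad Y=\gamma\phi .
\]
Then $\V(d)=F_\alpha(\Theta(T),d)$, the efficient wealth is $X^*(t)=f(s_t,Y(t))$, and the unique efficient portfolio is
\begin{equation}\label{eq:explicit}
\pi^*(t)=\begin{cases}-Y(t)f_y(s_t,Y(t))\,\bar\pi(t),&\alpha=0,\\[1mm]
\alpha^{-1}\big[f(s_t,(1-\alpha)Y(t-))-f(s_t,Y(t-))\big]\bar\pi(t),&\alpha\neq0,\end{cases}
\end{equation}
while $s_t>0$, and zero afterwards.
\end{enumerate}
For every choice of the constants, the bound in (i) on $(x_0,d_b(\overline\Theta))$ and the bound in (ii) are attained by the corresponding reference markets.
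\end{thm}

\begin{proof}
Part (i) follows from Lemmas \ref{lem:lagr}(a) and \ref{lem:lower}. In (ii), Lemma \ref{lem:upper} gives $\Lambda(\mu,d)\leq F_a(\underline\Theta,d)<\infty$ for all $\mu>x_0$ and $x_0<d<d_a(\underline\Theta)$. Lemma \ref{lem:lagr}(a) then gives $\widehat d\geq d_a(\underline\Theta)$, and Lemma \ref{lem:lagr}(b) gives the bound.

In (iii), the drift computed in Lemma \ref{lem:lower}, with $b=\alpha$, vanishes for every smooth compactly supported $g$. So $\phi(T)$ has the law of $\Phi_\alpha(\Theta(T))$. Consequently $X^*(0)=x_0$, and $X^*(T)=(\mu-\gamma\phi(T))^+$ has mean $d$ and variance $F_\alpha(\Theta(T),d)$. The portfolio \eqref{eq:explicit} is a bounded nonnegative multiple of $\bar\pi$. By (i) and Lemma \ref{lem:lagr}(b), it remains to check that it generates $X^*$.

For $\alpha=0$ we have $f_s=yf_y+\frac12y^2f_{yy}$ for $s>0$. It\^o's formula gives $\mathrm dX^*=-Yf_y(\mathrm d\Theta+\mathrm dM)=(\pi^*)'\dd R$.

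For $\alpha\neq0$, let $n(t)$ count the jumps of $M$. Then
\[
\bar\pi'\dd R=\alpha(\mathrm dn-\lambda\dd\Theta),\qquad\lambda=(1-\alpha)/\alpha^2,
\]
and $X^*(t)=A_{n(t)}(s_t)$, where
\[
A_j(s)=\E\big(\mu-\gamma e^{\Theta(T)/\alpha}(1-\alpha)^{j+J(\lambda s)}\big)^+ .
\]
Since $\mathrm dA_j/\mathrm ds=\lambda(A_{j+1}-A_j)$, we get $\mathrm dX^*=(A_{n(t-)+1}-A_{n(t-)})(\mathrm dn-\lambda\dd\Theta)=(\pi^*)'\dd R$.

Finally, the reference market with jump size $\alpha$ has $\bar\pi=1$, $\Theta(T)=T$ and $\rho_t$ carried by $\{\alpha\}$. So (iii) proves the last assertion.
\end{proof}

\section{The HJB Equation}

We now drop all restrictions on jump sizes. In this section and the next we assume the following.

\begin{assmp}\label{as:2}
The data $B,\sigma,\nu,K$ are deterministic, and the filtration is the augmented one generated by $W$ and $N$. There is no arbitrage, that is, $\X(0,0)=\{0\}$.
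\end{assmp}

Then $N$ is a Poisson random measure independent of $W$. By Girsanov's theorem, absence of arbitrage is automatic if $\sigma\sigma'$ is uniformly positive definite, as it is in \cite{LX}.

\subsection{Dynamic Programming}

The proportions of wealth compatible with both constraints form the set
\[
D_t=\{p\in K_t:\ 1+p'z\geq0\text{ for $\nu_t$-a.e. }z\},
\]
familiar from utility maximization \cite{Nutz}. It is closed and convex, contains $0$, and is measurable in $t$. For a wealth process started at time $s$, put
\[
\tau_k=\inf\{t\geq s:X(t)\notin(1/k,k)\}\wedge T,\qquad\tau_\infty=\lim_k\tau_k .
\]

\begin{lemma}\label{lem:adm}
For an admissible pair, $X$ is absorbed at zero and $\pi(t)\in X(t-)D_t$ a.e. Moreover $X(\tau_k)\to X(T)$, and $X(\tau_\infty)=0$ on $\{\tau_\infty<T\}$. Conversely, every bounded predictable $p$ with $p(t)\in D_t$ generates the admissible wealth process $x\mathcal E(\int_s^\cdot p'\dd R)$.
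\end{lemma}

\begin{proof}
After the first zero of $X$, the portfolio is admissible from zero capital, so it vanishes. Since $X\geq0$, the compensation formula gives $X(t-)+\pi(t)'z\geq0$ for $\nu_t$-a.e.\ $z$, a.e. These two facts give $\pi(t)\in X(t-)D_t$. Quasi-left-continuity gives $X(\tau_k)\to X(\tau_\infty)$. On $\{\tau_\infty<T\}$ we have $X(\tau_k)\leq1/k$ for large $k$, since paths are bounded. The converse holds because the jumps of $\int p'\dd R$ are at least $-1$.
\end{proof}

We use the martingale representation theorem \cite[Theorem III.4.34]{JS}: every square-integrable functional of $(W,N)$ is the sum of its mean, an integral against $W$, and an integral against the compensated measure. Let $Z^{s,x}$ be the Brownian integrand of $\xi^{s,x}$. Put $\zeta^{s,x}=(\pi^{s,x},Z^{s,x})$, extended by zero outside $(s,T]$. By Lemma \ref{lem:norm} and the It\^o isometry, a terminal wealth determines this pair in a Lipschitz way.

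\begin{lemma}\label{lem:static}
\begin{enumerate}
\item[(a)] We have $\|\xi^{t,x}\|\leq2+x$. The map $x\mapsto\xi^{t,x}$ is locally Lipschitz, and $\|\xi^{0,x}\|\to0$ as $x\downarrow0$.
\item[(b)] The function $V(t,x)-cx^2$ is convex in $x\geq0$. For $x>0$ the derivative $V_x$ exists, is locally bounded and locally Lipschitz in $x$, and
\begin{equation}\label{eq:psi}
\psi=1-V+\tfrac12xV_x .
\end{equation}
\item[(c)] The process $\zeta^{t,x}$ is predictable for the filtration $\mathcal G$ generated by the increments of $W$ and $N$ after $t$. Thus $(\xi^{t,x},\zeta^{t,x})$ is independent of $\F_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound follows from $V\leq(x-1)^2$. Next, $\xi^{t,x}$ is $x$ times the projection of $1/x$ onto $\X(t,1)$, and projections are $1$-Lipschitz. As $x\downarrow0$, every weak limit point of $\xi^{0,x}$ lies in $\X(0,0)=\{0\}$, because the cone in Lemma \ref{lem:norm} is weakly closed. For $x\leq1$, the bound $V\leq1$ gives $\|\xi^{0,x}\|^2\leq2\E\xi^{0,x}$, which tends to zero.

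(b) For $0\leq\lambda\leq1$, mixing optimal portfolios gives
\[
\lambda V(t,x)+(1-\lambda)V(t,y)\geq V(t,\lambda x+(1-\lambda)y)+\lambda(1-\lambda)\|\xi^{t,x}-\xi^{t,y}\|^2 .
\]
The last squared norm is at least $c(x-y)^2$ by Lemma \ref{lem:norm}. The parabola $y\mapsto\|\frac yx\xi^{t,x}-1\|^2$ touches the convex function $V(t,\cdot)$ from above at $x$. Hence $V_x(t,x)=\frac2x\E[\xi^{t,x}(\xi^{t,x}-1)]$, and the remaining claims follow.

(c) For square-integrable predictable $\pi$,
\[
\E\Big[\int_t^u\pi'\dd R\,\Big|\,\mathcal G_T\Big]=\int_t^u\tilde\pi'\dd R,
\]
where $\tilde\pi$ is a $\mathcal G$-predictable version of $\E[\pi(\cdot)\mid\mathcal G_T]$. This is clear for products of an $\F_t$-measurable variable and a $\mathcal G$-predictable process, and such products span a dense subspace. Conditioning preserves both constraints and does not increase $\|\xi-1\|$. By uniqueness, $\pi^{t,x}$ is $\mathcal G$-predictable. Martingale representation in $\mathcal G$ gives the same for $Z^{t,x}$.
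\end{proof}

For a vector $A$ and $h>0$ define
\[
\Delta_h(t,y,A)=\Big(\frac1h\,\E\int_t^{t+h}|\zeta^{t,y}(u)-A|^2\dd u\Big)^{1/2}.
\]
This is continuous in $(y,A)$ for $y>0$.

\begin{lemma}\label{lem:dpp}
For every admissible $X$, the process $V(t,X(t))$ is a submartingale. For $X=X^{s,x}$ it is a martingale and $\E[X(T)\mid\F_t]=\psi(t,X(t))$. In that case, for every $A\in L^2(\F_t)$,
\begin{equation}\label{eq:restart}
\E\Big[\frac1h\int_t^{t+h}|\zeta^{s,x}(u)-A|^2\dd u\,\Big|\,\F_t\Big]=\Delta_h(t,X(t),A)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take a rational $y>0$ and an event $E\in\F_t$ contained in $\{X(t)\geq y\}$. Then $\mathbf 1_E\,yX(T)/X(t)+\mathbf 1_{E^c}\xi^{t,y}$ belongs to $\X(t,y)$. By independence,
\[
\E\big[(yX(T)/X(t)-1)^2\mid\F_t\big]\geq V(t,y)\quad\text{on }\{X(t)\geq y\}.
\]
Letting $y\uparrow X(t)$, and using absorption where $X(t)=0$, we obtain
\begin{equation}\label{eq:cond}
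\E[(X(T)-1)^2\mid\F_t]\geq V(t,X(t)).
\end{equation}

Now round $X(t)$ down to an integer power $\eta_j$ of $1+1/j$. After time $t$ switch to the portfolio $(X(t)/\eta_j)\pi^{t,\eta_j}$, read as zero where $X(t)=0$. By Lemma \ref{lem:static} this strategy is admissible, and its terminal wealth $\xi_j=(X(t)/\eta_j)\xi^{t,\eta_j}$ satisfies
\[
\E[(\xi_j-1)^2\mid\F_t]\to V(t,X(t))\quad\text{in }L^1 .
\]
Applying \eqref{eq:cond} to this strategy at an earlier time gives the submartingale property.

For $X=X^{s,x}$ we get $V(s,x)\leq\E V(t,X(t))\leq\|X(T)-1\|^2=V(s,x)$, so the process is a martingale. By \eqref{eq:proj}, $\xi_j\to X(T)$ in $L^2$. Hence $(X(t)/\eta_j)\zeta^{t,\eta_j}\to\zeta^{s,x}$ in $L^2$ on $(t,T]$. The two remaining identities follow by conditioning on $\F_t$, using independence and continuity in the initial capital.
\end{proof}

\begin{lemma}\label{lem:time}
For $x\in I$ and $t+h\leq T$,
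\begin{equation}\label{eq:time}
0\leq V(t+h,x)-V(t,x)\leq C_Ih,\qquad\E\int_t^{t+h}|\pi^{t,x}|^2\dd u\leq C_Ih .
\end{equation}
The function $V$ is continuous on $[0,T]\times[0,\infty)$. For $x>0$, the functions $V_x$ and $\psi$ and the $L^2$-valued map $\zeta^{t,x}$ are jointly continuous in $(t,x)$.
\end{lemma}

\begin{proof}
Since $\X(t+h,x)\subset\X(t,x)$, the function $V$ is nondecreasing in $t$. Let $S^2$ denote the expectation in \eqref{eq:time}. The martingale property, strong convexity and Lemma \ref{lem:norm} give
\[
0\geq\E V(t+h,X^{t,x}(t+h))-V(t+h,x)\geq-C_I\sqrt h\,S+cS^2 .
\]
The middle term is $V(t,x)-V(t+h,x)$, so both bounds follow. Continuity at $x=0$ follows from $V(0,x)\leq V(t,x)\leq(x-1)^2$ and Lemma \ref{lem:static}(a). Convexity then gives the joint continuity of $V_x$, and hence of $\psi$. Finally, $\|\xi^{t+h,x}-\xi^{t,x}\|^2\leq C_Ih$ by \eqref{eq:proj}.
\end{proof}

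\subsection{Regularity without Ellipticity}

The map $x\mapsto(X^{0,x}(\cdot-),\zeta^{0,x})$ is locally Lipschitz with values in the Hilbert space of square-integrable predictable processes. It is therefore the Bochner integral of a locally bounded derivative. By Fubini's theorem it has a jointly measurable version $(X^x,\zeta^x)$ that is locally absolutely continuous in $x>0$ for every $(t,\omega)$. For each $I$, this version is a square-integrable predictable process with values in $C(I)$.

We will use the following covering property: for a.e.\ $t$ and every $I$,
\begin{equation}\label{eq:cover}
\PP\big(I\subset\{X^x(t):x_1\leq x\leq x_2\}\big)>0\quad\text{for some }0<x_1<x_2 .
\end{equation}
To see this, note that $\|X^{0,x}(t)\|\geq cx$ by Lemma \ref{lem:norm}. So $X^{x_2}(t)>\max I$ with positive probability for a large rational $x_2$. By Lemma \ref{lem:static}(a), $\PP(X^{x_1}(t)<\min I)\to1$ as the rational $x_1$ tends to zero. The intermediate value theorem now gives \eqref{eq:cover}.

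\begin{lemma}\label{lem:key}
There are a sequence $h_n\downarrow0$ and a Borel function $\zeta=(\Pi,Z)$ of $(t,y)$, vanishing at $y=0$, with the following properties. For a.e.\ $t$, the function $\zeta(t,\cdot)$ is continuous on $(0,\infty)$, $\Pi(t,y)\in yD_t$ for all $y$, and
\begin{equation}\label{eq:key}
\sup_{y\in I}\Delta_{h_n}(t,y,\zeta(t,y))\to0\quad\text{for every }I .
\end{equation}
Moreover $\Pi$ is locally bounded, and $\pi^{s,x}(t)=\Pi(t,X^{s,x}(t-))$ a.e.\ for every $(s,x)$.
\end{lemma}

\begin{proof}
Translations are continuous in vector-valued $L^2$ spaces. We can thus choose $h_n\downarrow0$ such that
\[
\eps_n(t)=\E\Big[\frac1{h_n}\int_t^{t+h_n}\sup_{1/n\leq x\leq n}|\zeta^x(u)-\zeta^x(t)|^2\dd u\,\Big|\,\F_t\Big]
\]
satisfies $\int_0^T\E\eps_n(t)\dd t\leq2^{-n}$. For a.e.\ $t$ we then have, almost surely, $\eps_n(t)\to0$ and
\begin{equation}\label{eq:allx}
\Delta_{h_n}(t,X^x(t),\zeta^x(t))^2\leq\eps_n(t),\qquad\pi^x(t)\in X^x(t)D_t
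\end{equation}
for all $n$ and all rational $x\in[1/n,n]$. This uses \eqref{eq:restart} and Lemma \ref{lem:adm}; $\pi^x$ is the first component of $\zeta^x$. By continuity, \eqref{eq:allx} extends to every $x\in[1/n,n]$ with $X^x(t)>0$.

Consider the deterministic functions
\[
\zeta_n(t,y)=\frac1{h_n}\E\int_t^{t+h_n}\zeta^{t,y}(u)\dd u .
\]
They are jointly continuous for $y>0$, and $|\zeta_n(t,y)-A|\leq\Delta_{h_n}(t,y,A)$. Fix $t$ and $I$, and choose one $\omega$ in the event of \eqref{eq:cover} for which the preceding statements hold. Each $y\in I$ equals $X^x(t,\omega)$ for some $x\in[x_1,x_2]$. By \eqref{eq:allx}, $\zeta_n(t,y)$ converges to the corresponding $\zeta^x(t,\omega)$, uniformly in $y\in I$.

Call the limit $\zeta(t,y)$, and set it to zero on a Borel null set of exceptional times. It is continuous in $y>0$, and \eqref{eq:allx} gives both \eqref{eq:key} and $\Pi(t,y)\in yD_t$. Local boundedness of $\Pi$ follows from \eqref{eq:time}.

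Finally, \eqref{eq:restart} with $A=\zeta^{s,x}(t)$ shows that $\zeta_n(t,X^{s,x}(t))\to\zeta^{s,x}(t)$ in $L^2(\mathrm dt\otimes\mathrm d\PP)$. The pointwise limit is $\zeta(t,X^{s,x}(t))$, which proves the feedback identity.
\end{proof}

The continuity of $Z$ supplies second derivatives of $V$ wherever the equation needs them.

\begin{lemma}\label{lem:c2}
For a.e.\ $t$, the function $V(t,\cdot)$ is $C^2$ on the open set $\{x>0:\sigma(t)'\Pi(t,x)\neq0\}$.
\end{lemma}

\begin{proof}
Let $t<T$ be as in Lemma \ref{lem:key} and a Lebesgue point of $\sigma$. Write $h=h_n$, and let $W_h$ and $R_h$ be the increments of $W$ and $R$ over $[t,t+h]$. Put $X_h=X^{t,x}(t+h)$. By Lemmas \ref{lem:dpp} and \ref{lem:key}, uniformly for $x\in I$,
\[
\frac1h\E[\psi(t+h,X_h)W_h]=\frac1h\E\int_t^{t+h}Z^{t,x}\dd u\to Z(t,x).
\]
Let $\chi\in C_c^\infty(0,\infty)$ equal one near $I$, and extend $\tilde\psi=\chi\psi$ by zero to $\R$. It is Lipschitz in space, uniformly in time. We have
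\[
|(\psi-\tilde\psi)(t+h,y)|\leq C_I|y-x|\,\mathbf 1_{\{|y-x|\geq c_I\}},
\]
and $\|X_h-x\|\leq C_I\sqrt h$ by \eqref{eq:time}. By H\"older's inequality with exponents $2,4,4$, replacing $\psi$ by $\tilde\psi$ above causes an error $O(h^{1/4})$.

For a fixed $p\in\R^m$, Lemma \ref{lem:norm} and \eqref{eq:key} give $\|X_h-x-p'R_h\|\leq C\sqrt h\,(|\Pi(t,x)-p|+o(1))$. Hence, uniformly on $I$,
\[
\Big|Z(t,x)-\frac1h\E[\tilde\psi(t+h,x+p'R_h)W_h]\Big|\leq C_I|\Pi(t,x)-p|+o(1).
\]
By Gaussian integration by parts, the second term on the left equals, as a distribution in $x$,
\[
\partial_x\E[\tilde\psi(t+h,x+p'R_h)]\cdot\frac1h\int_t^{t+h}\sigma(u)'p\dd u .
\]
This converges in the sense of distributions to $\tilde\psi_x(t,x)\sigma(t)'p$. Thus $|Z-\psi_x\sigma'p|\leq C_I|\Pi-p|$ for a.e.\ $x\in I$ and all rational $p$. Letting $p\to\Pi(t,x)$ and using \eqref{eq:psi}, we obtain
\[
Z=\tfrac12(xV_{xx}-V_x)\,\sigma'\Pi\quad\text{for a.e. }x .
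\]
Since $Z$, $\Pi$ and $V_x$ are continuous in $x$, the derivative $V_{xx}$ has a continuous version where $\sigma'\Pi\neq0$.
\end{proof}

\subsection{Existence and Uniqueness}

Call a continuous function $v$ on $[0,T]\times[0,\infty)$ \emph{regular} if $0\leq v\leq C(1+x^2)$, $v-cx^2$ is convex in $x$, $v$ is locally Lipschitz in $t$, and $v_x$ exists for $x>0$ and is locally Lipschitz in $x$. We have shown that $V$ is regular. Let $\partial^2v(t,x)$ be the closed interval between the essential lower and upper limits of $v_{xx}(t,y)$ as $y\to x$. For $\pi\in xD_t$ put
\[
H^v(t,x,\pi,q)=v_x\,\pi'B+\frac q2|\sigma'\pi|^2+\int\big[v(t,x+\pi'z)-v(t,x)-v_x\,\pi'z\big]\nu_t(\mathrm dz).
\]
For $x\in I$ the bracket lies between $c(\pi'z)^2$ and $C_I(\pi'z)^2$. So $H^v$ is continuous in $(x,\pi,q)$ and bounded on compact sets, uniformly in $t$. It is strictly convex in $\pi$ when $q\in\partial^2v(t,x)$.

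\begin{defi}
A solution of the HJB equation is a pair $(v,\Pi)$, with $v$ regular and $\Pi$ Borel and locally bounded, such that
\[
v(T,x)=(x-1)^2,\qquad v(t,0)=1,\qquad\Pi(t,0)=0,
\]
and such that the following holds for a.e.\ $t$ and a locally bounded Borel version of $v_t$. The functions $v_t(t,\cdot)$ and $\Pi(t,\cdot)$ are continuous on $(0,\infty)$, $\Pi(t,x)\in xD_t$, and
\begin{equation}\label{eq:hjb}
-v_t(t,x)=\min_{\pi\in xD_t}H^v(t,x,\pi,q)=H^v(t,x,\Pi(t,x),q)
\end{equation}
for every $x>0$ and every $q\in\partial^2v(t,x)$.
\end{defi}

For a function $v$ write $v^\eps(t,x)=\int v(t,xe^y)\varrho_\eps(y)\dd y$, where $\varrho_\eps$ is a smooth probability density supported in $[-\eps,\eps]$. If $v$ is regular, $(X,\pi)$ is admissible and $\tau\leq\tau_k$ is a stopping time, then
\begin{equation}\label{eq:ito}
\E v^\eps(\tau,X(\tau))-v^\eps(s,x)=\E\int_s^\tau\big[(v_t)^\eps(t,X)+H^{v^\eps}(t,X,\pi,v^\eps_{xx}(t,X))\big]\dd t .
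\end{equation}
Indeed, let $\chi\in C_c^\infty(0,\infty)$ equal one near $[1/k,k]$. It\^o's formula applies to $\chi v^\eps$. The remainder $(1-\chi)v^\eps$ vanishes along $X$ before $\tau_k$, and its last jump is handled by the compensation formula.

The integrand in \eqref{eq:ito} is bounded by $C_k(1+|\pi|^2)$, uniformly in $\eps\leq1$. As $\eps\downarrow0$, we have $H^{v^\eps}\to H^v$ pointwise, and all limit points of $v^\eps_{xx}(t,x)$ lie in $\partial^2v(t,x)$.

\begin{thm}\label{thm:hjb}
Under Assumptions \ref{as:1} and \ref{as:2}, $(V,\Pi)$ is the unique solution of the HJB equation, with $\Pi$ unique up to a null set of times. For $x>0$, the process $X^{s,x}$ is the only nonnegative solution of
\begin{equation}\label{eq:loop}
\mathrm dX(t)=\Pi(t,X(t-))'\dd R(t),\qquad X(s)=x,
\end{equation}
with $\int_s^T|\Pi(t,X(t))|^2\dd t<\infty$ almost surely.
\end{thm}

\begin{proof}
\emph{Step 1: the HJB inequality.} Let $p(t)\in D_t$ be bounded and Borel, and let $X=x\mathcal E(\int_s^\cdot p'\dd R)$. Each $e^yX$ is admissible, so $V^\eps(t,X(t))$ is a submartingale. The integrand of \eqref{eq:ito} has the form $\Gamma(t,X(t))$, with $\Gamma$ locally bounded and continuous in $x$. Take $\tau=(s+h)\wedge\tau_k$, divide by $h$ and let $h\downarrow0$. This gives $\Gamma(s,x)\geq0$ for $1/k<x<k$ at every Lebesgue point $s$ of $t\mapsto\Gamma(t,\cdot)\in C([1/k,k])$.

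Apply this with $p(t)$ equal to the projection of a rational vector onto $D_t$. These projections are dense in $D_t$. Letting $\eps\downarrow0$ along a sequence, we find that for a.e.\ $(t,x)$,
\begin{equation}\label{eq:ineq}
V_t+H^V(t,x,\pi,V_{xx})\geq0\quad\text{for all }\pi\in xD_t .
\end{equation}

\emph{Step 2: equality.} By Lemma \ref{lem:c2}, for a.e.\ $t$ the quantity $G(t,x)=H^V(t,x,\Pi(t,x),q)$ does not depend on $q\in\partial^2V(t,x)$. It is continuous in $x$, including where $\sigma'\Pi=0$, since $q$ is locally bounded. By \eqref{eq:ineq}, $w:=V_t+G\geq0$ a.e.

Use \eqref{eq:ito} for $V$, $X^{0,x}$ and $\tau_k$. The left side tends to zero by Lemma \ref{lem:dpp}. The integrand differs from $w^\eps(t,X^{0,x})$ by a bounded term that tends to zero. By Lemma \ref{lem:adm} it follows that, for each $x$,
\[
w^\eps(t,X^x(t))\,\mathbf 1_{\{X^x(t)>0\}}\to0\quad\text{in measure}.
\]
By Fubini's theorem, along a sequence $\eps_j\downarrow0$ this convergence holds for a.e.\ $(t,\omega,x)$.

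The curve $x\mapsto X^x(t,\omega)$ is locally absolutely continuous, so it maps null sets to null sets. Hence $w^{\eps_j}(t,y)\to0$ for a.e.\ $y>0$ in its range. By \eqref{eq:cover} and Lebesgue's differentiation theorem, $w=0$ a.e. We may therefore take $V_t=-G$.

Now fix $x>0$ and $p\in D_t$. Use \eqref{eq:ineq} at points $y\to x$ with $\pi=yp$, choosing them so that $V_{xx}(t,y)\to\min\partial^2V(t,x)$. Since $H^V$ is continuous and nondecreasing in $q$, we obtain \eqref{eq:hjb}.

\emph{Step 3: any solution $(v,\tilde\Pi)$ has $v\leq V$.} For admissible $X$, equations \eqref{eq:ito} and \eqref{eq:hjb} and Fatou's lemma give $\E v(\tau_k,X(\tau_k))\geq v(s,x)$. By Lemma \ref{lem:adm}, the boundary conditions and dominated convergence, the left side tends to $\|X(T)-1\|^2$.

\emph{Step 4: it also has $v\geq V$.} Fix a large $k$ and a partition $(t_i)$ of $[s,T]$. On $(t_i,t_{i+1}]$ invest the proportions $\tilde\Pi(t,X(t_i))/X(t_i)$, and stop trading at $\tau_k$. This is admissible by Lemma \ref{lem:adm}. By \eqref{eq:hjb}, the upper limit as $\eps\downarrow0$ of the integrand in \eqref{eq:ito} is at most $\varpi_t(|X(t)-X(t_i)|)$. Here $\varpi_t$ is a modulus of continuity that does not depend on the partition and is bounded uniformly in $t$.

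Since $\|X(t)-X(t_i)\|^2\leq C_k(t-t_i)$, dominated convergence shows that a fine enough partition gives a terminal wealth $\xi_k\in\X(s,x)$ with
\[
\E v(\tau_k,\xi_k)\leq v(s,x)+1/k .
\]
Regularity implies $v\geq cx^2-C$. Thus $(\xi_k)$ is bounded in $L^2$, and the events $E_k=\{\xi_k\geq k\}$ have probability tending to zero. Outside $E_k$, either $\tau_k=T$ or $\xi_k\leq1/k$. Since $v\geq0$ and $v$ is continuous at $x=0$,
\[
\limsup_k\|(\xi_k-1)\mathbf 1_{E_k^c}\|^2\leq v(s,x).
\]
A subsequence of $(\xi_k)$ converges weakly to some $\xi\in\X(s,x)$, while $(\xi_k-1)\mathbf 1_{E_k}$ converges weakly to zero. Therefore $V(s,x)\leq\|\xi-1\|^2\leq v(s,x)$. So $v=V$, and strict convexity of $H^V$ gives $\tilde\Pi=\Pi$.

\emph{Step 5: the wealth equation.} Lemma \ref{lem:key} shows that $X^{s,x}$ solves \eqref{eq:loop}. Let $X$ be another solution, with portfolio $\pi$. Stopped when $\int|\pi|^2\dd t$ reaches a given level, it is admissible. Hence it is absorbed at zero and constant after $\tau_\infty$. Stopped at $\tau_k$ it is also admissible, and \eqref{eq:ito} and \eqref{eq:hjb} give $\E V(\tau_k,X(\tau_k))=V(s,x)$.

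Thus $X(\tau_k)$ is bounded in $L^2$, and $\pi$ is square-integrable by Lemma \ref{lem:norm}. Letting $k\to\infty$ gives $\|X(T)-1\|^2=V(s,x)$. Hence $X=X^{s,x}$.
\end{proof}

\section{Optimal Portfolio}

Define
\[
\beta(t)=\sup_{p\in D_t}p'B(t)\in[0,\infty],\qquad D_t^*=\{p\in D_t:p'B(t)=\beta(t)\}.
\]
When $D_t^*$ is nonempty, let $\widehat p(t)$ minimize $p'\Sigma(t)p$ over it. Our second main result covers every target $d>x_0$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $(V,\Pi)$ be the solution of the HJB equation.
\begin{enumerate}
\item[(i)] The supremum of the attainable means is $\widehat d=x_0\exp\int_0^T\beta(t)\dd t$.
\item[(ii)] For $x_0<d<\widehat d$, the equation
\[
\mu\big(1-V(0,x_0/\mu)\big)+\tfrac12x_0V_x(0,x_0/\mu)=d
\]
has a root $\mu>x_0$. For any such root, the unique efficient portfolio and its variance are
\[
\pi^*(t)=\mu\,\Pi\big(t,X^*(t-)/\mu\big),\qquad\V(d)=\mu^2V(0,x_0/\mu)-(\mu-d)^2,
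\]
where $X^*/\mu$ is the unique solution of \eqref{eq:loop} started from $(0,x_0/\mu)$.
\item[(iii)] If $\widehat d<\infty$, the mean $\widehat d$ is attainable if and only if $D_t^*\neq\emptyset$ for a.e.\ $t$ and $\int_0^T|\widehat p|^2\dd t<\infty$. The unique efficient portfolio is then $X^*(t-)\widehat p(t)$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:adm}, $\pi'B\leq\beta X$ a.e.\ when $\beta$ is integrable, and Gronwall's inequality gives ``$\leq$'' in (i). Conversely, let $p_k(t)$ be a measurable maximizer of $p'B(t)$ over $D_t\cap\{|p|\leq k\}$. These proportions yield the mean $x_0\exp\int_0^Tp_k'B\dd t$, and monotone convergence proves (i).

Part (ii) combines Lemma \ref{lem:lagr}, identity \eqref{eq:psi} and Theorem \ref{thm:hjb}.

In (iii), the mean equals $\widehat d$ exactly when $\pi'B=\beta X$ a.e. In that case $\E X(t)>0$ and $\pi/X\in D_t^*$ on $\{X>0\}$, so $D_t^*$ is nonempty for a.e.\ $t$. Furthermore,
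\[
\frac{\mathrm d}{\mathrm dt}\E X^2=2\beta\,\E X^2+\E[\pi'\Sigma\pi]\geq(2\beta+\widehat p\,'\Sigma\widehat p)\,\E X^2,
\]
with equality only if $\pi=X\widehat p$. This forces $\widehat p\in L^2(0,T)$. Conversely, if $\widehat p\in L^2(0,T)$, then $x_0\mathcal E(\int\widehat p\,'\dd R)$ is admissible, has mean $\widehat d$ at time $T$, and gives equality.
\end{proof}

\section{Special Models}

\subsection{When the Formula of Li and Xu Holds}

For $\alpha=0$, formula \eqref{eq:explicit} becomes
\begin{equation}\label{eq:lixu}
\begin{gathered}
\phi=\mathcal E\Big(-\int\bar\pi'\sigma\dd W\Big),\qquad X^*(t)=f(s_t,\gamma\phi(t)),\\
\pi^*(t)=\gamma\phi(t)e^{s_t}\,\mathcal N\Big(-\frac{\ln(\gamma\phi(t)/\mu)+\frac32s_t}{\sqrt{s_t}}\Big)\bar\pi(t),
\end{gathered}
\end{equation}
where $\mathcal N$ is the standard normal distribution function. For deterministic coefficients and $\nu=0$, this is the main theorem of \cite{LX}.

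Under Assumption \ref{as:2}, replacing $K_t$ by the closed cone generated by $D_t$ changes neither $D_t$ nor the admissible portfolios. If the jumps are bounded, it does not change $K_t$ either.

\begin{thm}\label{thm:iff}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let $\widehat d>x_0$, and let $K_t$ be the closed cone generated by $D_t$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some $d\in(x_0,\widehat d)$, the efficient wealth process is continuous.
\item[(b)] For a.e.\ $t$, $\bar\pi(t)'z=0$ for $\nu_t$-a.e.\ $z$.
\item[(c)] We have $\widehat d=\infty$, and \eqref{eq:lixu} gives the efficient pair for every $d>x_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\widehat d>x_0$, we have $\beta>0$ on a set of positive measure, and $\bar\pi\neq0$ there by \eqref{eq:foc}. So $\Theta(T)>0$, and Theorem \ref{thm:bounds}(iii) shows that (b) implies (c). Clearly (c) implies (a).

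Assume (a). Then $X=X^{0,x}$ is continuous for some $x\in(0,1)$. The function $V(t,\cdot)$ is strictly convex with its minimum at $1$. Hence $(V+\psi-1)(t,y)$, which equals $\frac12yV_x(t,y)$ for $y>0$, is negative exactly for $y\in(0,1)$. Along $X$ it is a martingale by Lemma \ref{lem:dpp}, so $\PP(0<X(t)<1)>0$ for every $t$. As $X$ does not jump, for a.e.\ $t$ there is $y\in(0,1)$ such that $\Pi=\Pi(t,y)$ satisfies $\Pi'z=0$ for $\nu_t$-a.e.\ $z$.

For $p\in D_t$ and small $\eps>0$, the vectors $\Pi+\eps p$ and $(1\pm\eps)\Pi$ lie in $yD_t$. Their jump integrals in $H^V$ are $O(\eps^2)$, and $\sigma\sigma'\Pi=\Sigma\Pi$. Minimality in \eqref{eq:hjb} thus gives
\[
V_x\,p'B+q\,p'\Sigma\Pi\geq0
\]
for all $p\in D_t$, hence for all $p\in K_t$, with equality for $p=\Pi$. By \eqref{eq:foc}, $\bar\pi(t)=-q\Pi/V_x$. This proves (b).
\end{proof}

\subsection{One-Sided and Small Jumps}

Let the coefficients be random, with $\Theta(T)$ equal to a positive constant $s$. Theorem \ref{thm:bounds} gives the sign of the error made by using the diffusion frontier $F_0$. If the tangency portfolio has only downward jumps, then $\V(d)\geq F_0(s,d)$. If its jumps lie in $[0,1]$, then $\V(d)\leq F_0(s,d)$.

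If its jumps lie in $[-\eps,\eps]$ with $0<\eps<1$, then
\[
F_\eps(s,d)\leq\V(d)\leq F_{-\eps}(s,d),\qquad x_0<d<x_0e^{s/\eps}.
\]
Both bounds tend to $F_0(s,d)$ as $\eps\downarrow0$. Indeed, $\Phi_{\pm\eps}(s)\to\Phi_0(s)$ in law, so the concave functions of $(\mu,\gamma)$ defining $F_{\pm\eps}$ converge pointwise. Their limit is strictly concave for $\mu,\gamma>0$ and has an interior maximizer, so the maxima converge.

\section{Examples}

\subsection{The Value Function Need Not Be Twice Differentiable}

Take the reference market with $\alpha=\frac12$ and $K_t=\R$. Lemmas \ref{lem:lower} and \ref{lem:upper} give $V(0,x)=U_{1/2}(T,x)$ on $(0,1)$. So $-\frac12V_x(0,\cdot)$ is the inverse of
\[
y\mapsto\E[\Phi_{1/2}(T)(1-y\Phi_{1/2}(T))^+].
\]
This function is piecewise linear, with a corner at each point $2^je^{-2T}$, $j=0,1,\dots$. Thus $V(0,\cdot)$ fails to be twice differentiable at infinitely many points. Theorem \ref{thm:hjb} therefore cannot be strengthened to assert that $V$ is $C^2$ in $x$.

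\subsection{The Optimal Mix of Stocks Depends on Wealth}

Let $K_t=\R_+^2$, let $J$ be a unit Poisson process, and let
\[
R_1(t)=t+W_1(t)-\tfrac12(J(t)-t),\qquad R_2(t)=t+W_2(t).
\]
Then $D_t=[0,2]\times[0,\infty)$, $\bar\pi=(\frac45,1)'$ and $\theta^2=\frac95$. Theorem \ref{thm:main} gives $\widehat d=\infty$, and Theorem \ref{thm:bounds} gives
\[
F_0(\tfrac95T,d)\leq\V(d)\leq F_{-2/5}(\tfrac95T,d),\qquad x_0<d<x_0e^{9T/2}.
\]
In contrast with \cite{LX}, the direction of $\Pi(t,x)$ is not constant in $x\in(0,1)$, for a.e.\ $t$.

To prove this, note that \eqref{eq:hjb} separates in the two coordinates. On $(0,1)$ it gives $0<\Pi_1\leq2x$ and $\Pi_2=-V_x/V_{xx}>0$, with $V(t,\cdot)$ of class $C^2$ by Lemma \ref{lem:c2}. A constant direction would imply $-V_x/V_{xx}\leq kx$ for some $k>0$. Integration gives $-V_x\geq cx^{-1/k}$ near zero, and convexity then gives
\[
1-V(t,x)\geq cx^{1-1/k}.
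\]
On the other hand, Girsanov's theorem provides a lognormal variable $L$ with $\E[L\xi^{t,x}]\leq x$. Since $\|\xi^{t,x}\|\leq3$, for every $\lambda>0$,
\[
1-V(t,x)\leq2\E\xi^{t,x}\leq2x/\lambda+6\,\PP(L<\lambda)^{1/2}.
\]
The choice $\lambda=x^{1/(2k)}$ makes the right side $O(x^{1-1/(2k)})$. This contradicts the lower bound as $x\downarrow0$.

\section{Conclusion}

The closed-form solution of Li and Xu is the Brownian member of a family indexed by jump size. This family gives sharp bounds on the efficient frontier, even for random coefficients, under the conditions of Theorem \ref{thm:bounds}. For arbitrage-free markets with deterministic coefficients, arbitrary square-integrable jumps can be allowed, and the efficient portfolios are described by Theorem \ref{thm:main}. Two questions are left open: sharp closed-form bounds when the jumps of the tangency portfolio exceed one, and an exact feedback description when general random coefficients and jumps occur together.

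\end{document}
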